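# Short Memory, True Bridge: Optimal Diffusion for Gaussian Mixture Models in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing the pairwise Gaussian bridges between two Gaussian Mixture Models (GMMs) gives a feasible diffusion, but in general not the Schrödinger Bridge (SB). For the SB itself, the known general guarantees require work exponential in the dimension $d$. We give a randomized algorithm whose paths have exactly the prescribed endpoint laws and are within total variation $\delta$ of the true SB. For mixtures with $k$ components and a fixed ratio of component variance to noise level, one sample costs
$$d^2\,(k/\delta)^{O(\log\log k+\log(1/\delta))}$$
operations, and training costs polynomially more. The components need not be separated, and their covariances need not commute or be well conditioned. The proof shows that the SB is a reweighting of the pairwise Gaussian bridges by factors of dimension-free size. It then evaluates these factors on a Monte Carlo tree that remembers only its last few steps. The same solver estimates the squared Wasserstein distance between GMMs to a dimension-free additive error.

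## 1 Introduction and Background

Moving one probability law to another at least cost is a basic step in generative modeling, trajectory inference and stochastic control. For laws $\rho_0,\rho_1$ on $\mathbb R^d$ and a noise level $\epsilon>0$, its static form is the *Entropic Optimal Transport* problem
$$V_\epsilon=\min_{\pi\in\Pi(\rho_0,\rho_1)}\ \int\frac{|x-y|^2}{2\epsilon}\,d\pi+\mathrm{KL}(\pi\,\|\,\rho_0\otimes\rho_1),\tag{1}$$
where $\Pi$ denotes the set of couplings. Its dynamic form, the *Schrödinger Bridge*, is
$$\min_u\ \mathbb E\int_0^1\frac{|u_t|^2}{2\epsilon}\,dt\quad\text{s.t.}\quad dx_t=u_t\,dt+\sqrt\epsilon\,dw,\quad x_0\sim\rho_0,\quad x_1\sim\rho_1.\tag{2}$$
An optimal path is obtained by drawing its endpoints from the minimizer $\pi^*$ of (1) and joining them by a Brownian bridge (Léonard, 2014).

For two Gaussians, $\pi^*$ is explicit. Rapakoulias et al. (2025) use this to treat GMMs. Their method, GMMflow, solves the bridge between each pair of components and mixes the results with weights chosen by a linear program. It is fast and exactly feasible, but it minimizes an upper bound on the cost and has no accuracy parameter that closes the gap to the SB. Methods that provably converge to the SB use grids or independent samples, and their general guarantees deteriorate exponentially with $d$.

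This leaves a basic question: *can the true bridge between two GMMs be computed in high dimension?* We show that it can, starting from the same pairwise bridges. Our **main contributions** are the following.

1. We give an exactly feasible sampler within total variation $\delta$ of the SB. At a fixed noise ratio, its cost is a fixed polynomial in $d$, times a factor almost polynomial in $k$ and quasi-polynomial in $1/\delta$ (Theorem 1).
2. We show that the SB reweights the pairwise Gaussian bridges by factors whose moment bounds depend on neither the dimension nor the means (Theorem 2).
3. We introduce a finite-memory evaluation of Sinkhorn's iteration, whose cost is linear in the number of iterations (Theorem 3). Ordinary nested Monte Carlo is exponential in that number.
4. For $\epsilon=0$, we estimate $W_2^2$ within $\delta\sigma^2$, where $\sigma^2$ bounds the component variances. The time is polynomial in $d$ and quasi-polynomial in $k$ (Theorem 6). The value itself is typically of order $d\sigma^2$.

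## 2 Preliminaries

### 2.1 Setting

Let
$$\rho_0=\sum_{i\in I_0}\alpha_i\,\mathcal N(\mu_i,\Sigma_i),\qquad \rho_1=\sum_{j\in I_1}\alpha_j\,\mathcal N(\mu_j,\Sigma_j).$$
The label sets are disjoint and have at most $k$ elements each, with $k\ge3$. All weights are positive and $0\prec\Sigma_i\preceq\sigma^2I$. We write $i\sim j$ when $i,j$ lie on opposite sides, in either order.

Let $\gamma=\mathcal N(0,I_d)$. Norms $\|\cdot\|_r$ and expectations of deterministic functions refer to independent standard Gaussian arguments. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value. The letters $C,c$ denote absolute constants. Real arithmetic, elementary functions and scalar random draws have unit cost, and a singular value decomposition costs $O(d^3)$.

A *lifted point* $(i,\xi)$ represents $x=\mu_i+\Sigma_i^{1/2}\xi$. The lifted marginals are $\bar\rho_0=\sum_{i\in I_0}\alpha_i\,\delta_i\otimes\gamma$ and the analogous $\bar\rho_1$.

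### 2.2 Gaussian Bridges and the Lifted Problem

Suppose that for each $i\sim j$ we are given a quadratic polynomial $\ell_{ij}$ and a matrix $A_{ij}=A_{ji}^{\mathsf T}$ with $\|A_{ij}\|\le1-1/\kappa$, where $\kappa>1$. Let $R_{ij}$ be the law of $(\xi,\xi')$, where
$$\xi'=A_{ij}\xi+S_{ij}z,\qquad S_{ij}=(I-A_{ij}A_{ij}^{\mathsf T})^{1/2},\qquad(\xi,z)\sim\gamma\otimes\gamma.\tag{3}$$
Put $\omega_{ij}=\min(\alpha_i,\alpha_j)$ and $\mathcal R=\sum_{i\in I_0,j\in I_1}\omega_{ij}\,\delta_{(i,j)}\otimes R_{ij}$, so that $\|\mathcal R\|\le k$. The *lifted problem* is
$$V=\min_{\pi\in\Pi(\bar\rho_0,\bar\rho_1)}\ \mathrm{KL}(\pi\|\mathcal R)+\int\big(\ell_{ij}(\xi)+\ell_{ji}(\xi')\big)\,d\pi,\tag{4}$$
where $\mathrm{KL}(\pi\|\mathcal R)=\int\log(d\pi/d\mathcal R)\,d\pi$. Define $c_{ij}$ by
$$\omega_{ij}\,e^{-\ell_{ij}(\xi)-\ell_{ji}(\xi')}R_{ij}=\alpha_i\alpha_j\,e^{-c_{ij}(\xi,\xi')}\,\gamma\otimes\gamma .$$
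We say that (4) has *parameters* $(\kappa,L)$ if $L\ge1$ bounds every $\|\ell_{ij}\|_2$ and $\|c_{ij}\|_2$.

For Problem (1), set
$$\kappa=1+\frac{2\sigma^2}{\epsilon},\qquad\Lambda=1+\max_{i\sim j}\frac{|\mu_i-\mu_j|^2+\operatorname{tr}\Sigma_i+\operatorname{tr}\Sigma_j}{\epsilon}+\max_i\log\frac1{\alpha_i}.\tag{5}$$

**Proposition 1.** *Take a singular value decomposition $\Sigma_j^{1/2}\Sigma_i^{1/2}=P\operatorname{diag}(b_l)Q^{\mathsf T}$. Let $A_{ij}=P\operatorname{diag}(\varrho_l)Q^{\mathsf T}$, where $\varrho_l\in(0,1)$ solves $\varrho_l/(1-\varrho_l^2)=b_l/\epsilon$. For explicit quadratics $\ell_{ij}$, Problem (4) has parameters $(\kappa,C\Lambda)$ and value $V_\epsilon$, and its minimizer represents $\pi^*$.*

Here $R_{ij}$ is the known Gaussian bridge (Janati et al., 2020; Bunne et al., 2023) in whitened coordinates.

### 2.3 Two Known Results

**Proposition 2** (Nutz, 2022, Theorem 2.1). *Let $\mathcal K$ be a finite measure equivalent to a product $\nu_0\otimes\nu_1$ of probability measures, with log-density in $L^1(\nu_0\otimes\nu_1)$. Then $\mathrm{KL}(\cdot\|\mathcal K)$ has a unique minimizer on $\Pi(\nu_0,\nu_1)$. It equals $e^{\phi(x)+\psi(y)}\mathcal K$ with $\phi\in L^1(\nu_0)$ and $\psi\in L^1(\nu_1)$.*

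**Proposition 3** (Reverse hypercontractivity; Borell, 1982). *Let $\xi,\xi'\sim\gamma$ be jointly Gaussian with cross-covariance $\varrho I$, where $0<\varrho<1$. Then for all measurable $f,g\ge0$,*
$$\mathbb E f(\xi)g(\xi')\ge\|f\|_{1-\varrho}\,\|g\|_{1-\varrho}.$$

We also use Hoeffding's inequality, Gaussian concentration for Lipschitz functions, and the standard bound
$$\Big|\int z\,d\nu\Big|^2\le2\,\mathrm{KL}(\nu\|\gamma).\tag{6}$$

## 3 Optimal Diffusion for Mixture Models

### 3.1 Main Result

For $0<\delta\le1/2$, define the dimension-free quantity
$$K=(k\kappa/\delta)^{\,C\kappa^2\log(\kappa\log k/\delta)}.$$

**Theorem 1.** *Let $\kappa,\Lambda$ be as in (5). A randomized algorithm uses $O(k^2d^3+\Lambda^4d^2K)$ operations and returns a number $\hat V$ and a sampler. Given $x_0\sim\rho_0$, the sampler returns $x_1$ of law exactly $\rho_1$, using $d^2K$ operations in expectation. With probability at least $1-\delta$ over training,*
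$$\mathrm{TV}\big(\mathrm{law}(x_0,x_1),\,\pi^*\big)\le\delta\qquad\text{and}\qquad|\hat V-V_\epsilon|\le\delta .$$
*On that event, joining $x_0$ to $x_1$ by a Brownian bridge gives a path law within total variation $\delta$ of the solution of (2).*

Sections 3.2–3.4 treat any lifted problem with parameters $(\kappa,L)$. All proofs are in Appendix A. Fix $\tau=c\delta^3$, with $c$ sufficiently small, and set
$$B=\kappa\log\frac{k\kappa}{\tau},\qquad H=2B,\qquad U=\frac{4k^3L^2}{\tau},\qquad\eta=\frac\tau H,\qquad\beta=\frac\eta H .$$

### 3.2 The Bridge as a Reweighted Mixture

A *price vector* is a family of numbers $v_{ij}=-v_{ji}$ indexed by $i\sim j$.

**Theorem 2.** *Problem (4) has a unique minimizer*
$$\bar\pi=e^{(\phi_i^*-\ell_{ij})(\xi)+(\phi_j^*-\ell_{ji})(\xi')}\,\mathcal R,\qquad\phi_i^*\in L^1(\gamma).$$
*Normalize by $\sum_{I_0}\alpha_i\mathbb E\phi_i^*=\sum_{I_1}\alpha_j\mathbb E\phi_j^*=V/2$. There is a price vector $v^0$ such that*
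$$\mathbb E\exp\big((\phi_i^*-\ell_{ij}-v^0_{ij})/\kappa\big)\le1\qquad\text{for all }i\sim j.\tag{7}$$
*There is also a price vector with $|v^*_{ij}|\le U$ for which $F^*_{ij}=\phi^*_i-\ell_{ij}-v^*_{ij}$ satisfies*
$$\mathbb E(F^*_{ij}-B)_+\le\tau/k\qquad\text{for all }i\sim j.\tag{8}$$

The potentials can fluctuate on scales that grow with $d$ and with the means. After subtracting the known quadratics and at most $k^2$ unknown prices, their upper tails are dimension-free.

### 3.3 Sinkhorn's Iteration with Finite Memory

Fix a price vector $v$ and define the softmax *gates*
$$g_{ij}(\xi)=\frac{e^{-\ell_{ij}(\xi)-v_{ij}}}{\sum_{j'\sim i}e^{-\ell_{ij'}(\xi)-v_{ij'}}}.$$
For a vector $m$ with entries in $J=[e^{-H},2e^H]$, put
$$Z_i(\xi,m)=\sum_{j\sim i}g_{ij}(\xi)\,m_j,\qquad h_{ij}(\xi',m)=e^{-H}+\frac{\omega_{ij}}{\alpha_i}\,\frac{g_{ji}(\xi')}{Z_j(\xi',m)^{1-\beta}} .$$
Then $h_{ij}$ takes values in $J$, and $\log h_{ij}$ is $(1-\beta)$-Lipschitz in $\log m$ for the supremum norm. By the contraction principle, there are unique measurable *messages* $m_{ij}:\mathbb R^d\to J$ such that, with $m_i=(m_{ij})_{j\sim i}$,
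$$m_{ij}(\xi)=\mathbb E_z\,h_{ij}\big(\xi',m_j(\xi')\big),\qquad\xi'=A_{ij}\xi+S_{ij}z.\tag{9}$$
This is Sinkhorn's equation with damping $\beta$ and slack $e^{-H}$. Write $Z_i(\xi)=Z_i(\xi,m_i(\xi))$ and define
$$\chi_i=-(1-\beta)\log Z_i,\qquad F_{ij}=\log g_{ij}+\chi_i,\qquad\pi^v=e^{F_{ij}(\xi)+F_{ji}(\xi')}\,\mathcal R.$$
The potential
$$\phi_i=\ell_{ij}+v_{ij}+F_{ij}=\chi_i-\log\sum_{j'\sim i}e^{-\ell_{ij'}-v_{ij'}}\tag{10}$$
does not depend on $j$.

Unrolling (9) for $T$ steps by Monte Carlo gives a tree of size exponential in $T$. We merge all nodes whose last $M$ steps agree. Merged points can be at distance of order $\sqrt d$, but concentration makes their messages almost equal. Take
$$N=\lceil e^{8H}\rceil,\qquad M=\lceil7\kappa\log(H/\tau)\rceil,\qquad T=\lceil\beta^{-1}\log(4H/\eta)\rceil .$$

> **Algorithm 1: Message evaluation.** *Input:* prices $v$ and a lifted point $(i,\xi)$.
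>
> 1. Draw independent $z_{n,a}\sim\gamma$ for $1\le n\le T$ and $1\le a\le N$.
> 2. For $0\le n\le T$, put $n'=\max(n-M,0)$. Layer $n$ consists of all words $\mathbf w=(i_{n'},a_{n'+1},i_{n'+1},\dots,a_n,i_n)$ with $i_{l-1}\sim i_l$ and $1\le a_l\le N$.
> 3. Obtain the point $\xi(\mathbf w)$ by applying to $\xi$ the maps $x\mapsto A_{i_{l-1}i_l}x+S_{i_{l-1}i_l}z_{l,a_l}$, for $l=n'+1,\dots,n$.
> 4. Set $\hat m\equiv1$ on layer $T$. For $n=T-1,\dots,0$, each $\mathbf w$ in layer $n$ and each $j\sim i_n$, set
> $$\hat m_j(\mathbf w)=\frac1N\sum_{a=1}^Nh_{i_nj}\big(\xi'_a,\hat m(\mathbf w'_a)\big),\qquad\xi'_a=A_{i_nj}\,\xi(\mathbf w)+S_{i_nj}\,z_{n+1,a}.$$
> Here $\mathbf w'_a$ is the word in layer $n+1$ obtained by appending $(a,j)$ to $\mathbf w$ and, if $n\ge M$, deleting its first two entries.
> 5. Return $\hat m$ at the one-letter word $(i)$ in layer $0$.

**Theorem 3.** *For every $v$ and $i$, Algorithm 1 uses at most $d^2K$ operations and returns a vector with entries in $J$. If $\xi\sim\gamma$, then*
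$$\mathbb P\big(\|\log\hat m-\log m_i(\xi)\|_\infty>\eta\big)\le N^{-2}.$$

From its output we form
$$\hat\chi=-(1-\beta)\log Z_i(\xi,\hat m),\qquad\hat p_{ij}=g_{ij}(\xi)\,\hat m_j/Z_i(\xi,\hat m).$$
Note that $\sum_j\hat p_{ij}=1$. Every call to Algorithm 1 uses fresh randomness.

### 3.4 Training and Inference

Training adjusts only the prices. It raises the price of a pair on the side that selects that pair too often.

> **Algorithm 2: Training.** Start at $v=0$ and perform $\lceil k^2U^2/\tau^2\rceil$ rounds of the following steps.
>
> 1. Draw $(i,\xi)\sim\bar\rho_0$, run Algorithm 1, and draw $j$ with probability $\hat p_{ij}$.
> 2. Draw $(j',\xi')\sim\bar\rho_1$, run Algorithm 1, and draw $i'$ with probability $\hat p_{j'i'}$.
> 3. Add $\tau$ to $v_{ij}$ and to $v_{j'i'}$, maintaining antisymmetry. Then clip all prices to $[-U,U]$.
>
> Return the prices $v$ used in a uniformly random round. Also return a Monte Carlo estimate $\hat V$ of $\sum_{i\in I_0\cup I_1}\alpha_i\mathbb E\phi_i$ at these prices. It uses (10) with $\hat\chi$ in place of $\chi_i$, and $\lceil C(H+U)^2/\delta^3\rceil$ samples per side.

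**Theorem 4.** *Algorithm 2 uses at most $L^4d^2K$ operations. With probability at least $1-\delta$, its output satisfies $\|\pi^v-\bar\pi\|\le\delta/2$ and $|\hat V-V|\le\delta$.*

The marginals of $\pi^v$ are only approximately correct, so inference includes a repair step. A *marked point* $X=(i,\xi,\hat\chi)$ is a lifted point together with the result of one run of Algorithm 1. A *star* at $X$ consists, for each $j\sim i$, of $N$ independent marked neighbors $(j,\xi',\hat\chi')$, with $\xi'$ drawn by (3). Such a neighbor has weight
$$W=\frac{\omega_{ij}}{N\alpha_i}\,g_{ij}(\xi)\,g_{ji}(\xi')\,e^{\hat\chi+\hat\chi'}.$$

> **Algorithm 3: Inference.** An *attempt* from a marked point $X$ with label $i$ has two steps.
>
> 1. Grow a star at $X$, of total weight $\Gamma$. Choose a neighbor $X'$ with probability $W/\max(1,\Gamma)$, and fail with the remaining probability.
> 2. Grow a star at $X'$, using $X$ as its first neighbor with label $i$. If its total weight is $\Gamma'$, succeed with probability $1/\max(1,\Gamma')$.
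>
> Given a point from $\bar\rho_0$, mark it and make one attempt. On success, return $X'$. On failure, make attempts from independent marked draws of $\bar\rho_1$, and return the first draw whose attempt fails.

**Theorem 5.** *For every $v$, the joint law $\hat\pi$ of the unmarked input and output of Algorithm 3 belongs to $\Pi(\bar\rho_0,\bar\rho_1)$ and satisfies $\|(\pi^v-\hat\pi)_+\|\le C\tau$. The expected cost is at most $d^2K$.*

### 3.5 The Deterministic Problem

Using (1) to approximate $W_2^2$ introduces a bias that grows with $d$. A different choice of the references $R_{ij}$ in (4) has a dimension-free bias. Let $\Lambda_0$ be the value of $\Lambda$ at $\epsilon=\sigma^2$.

**Theorem 6.** *Let $0<\delta\le1$ and $\kappa=15\log k/\delta$. With probability at least $3/4$, one can compute $W_2^2(\rho_0,\rho_1)$ within $\delta\sigma^2$ using*
$$\mathrm{poly}(d,\Lambda_0)\,\exp\big(C\kappa^2\log(k\kappa)\log\kappa\big)$$
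*operations. The degree of the polynomial is absolute.*

## 4 Related Work

The closest work is Rapakoulias et al. (2025), whose pairwise bridges make up $\mathcal R$. Its static counterpart is due to Chen, Georgiou and Tannenbaum (2019) and Delon and Desolneux (2020). Ganguly et al. (2026) formulate the construction on a labeled space and study its gap to the unlabeled bridge. The preprint arXiv:2612.19588 gives computable two-sided bounds on the optimal value. LightSB (Korotin et al., 2024) fits a mixture to a Schrödinger potential by nonconvex optimization.

Among general methods, the dimension-free statistical rates of Rigollet and Stromme (2022) have constants exponential in the squared diameter divided by $\epsilon$. For full-dimensional Gaussian components of fixed variance, this is exponential in $d$. Beigi et al. (2025) give polynomial-time transports from product measures, attaining the Knothe–Rosenblatt cost rather than the optimal one. We know of no earlier published algorithm for the SB between general GMMs with a guarantee subexponential in $d$.

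Several ingredients have precedents:

- Damped Sinkhorn iterations appear in unbalanced transport (Chizat et al., 2018).
- Stochastic ascent on finitely many prices is used in semi-discrete transport (Genevay et al., 2016).
- The unmerged tree is the sparse sampling of Kearns et al. (2002). Finite windows yield quasi-polynomial planning in observable POMDPs (Golowich et al., 2022).
- Algorithm 3 combines the reference points of multiple-try Metropolis (Liu et al., 2000), the rounding of Altschuler et al. (2017), and the usual rejection sampler for maximal couplings.
- Inequality (A.6) is a Gaussian variant of known comparisons between entropic and quadratic costs; see Conforti and Tamanini (2021).

## 5 Conclusion and Limitations

Pairwise Gaussian bridges suffice to compute the true SB between GMMs with no exponential dependence on the dimension. This is a complexity result: the constants are far from practical, and we report no experiments. The exponent grows with $\sigma^2/\epsilon$ and retains a factor $\log\log k+\log(1/\delta)$, so the bound is not fully polynomial. The sampler is controlled in total variation, and we do not bound its own control energy. At zero noise we compute the value only. Multi-marginal bridges are not covered, because the contraction in (9) relies on having two marginals.

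## A Proofs

We repeatedly use
$$\kappa\le H,\qquad e^{-B}\le\tau/k,\qquad e^H\ge(k/\tau)^2.$$
Taking $c$ small makes $H$ larger than any required absolute constant. The constant in the exponent of $K$ may increase from line to line.

### A.1 Proof of Proposition 1

In the coordinates given by the singular vectors,
$$\log\frac{dR_{ij}}{d(\gamma\otimes\gamma)}=\sum_l\Big[\frac{\varrho_l\,\xi_l\xi'_l}{1-\varrho_l^2}-\frac{\varrho_l^2(\xi_l^2+\xi_l'^2)}{2(1-\varrho_l^2)}-\frac12\log(1-\varrho_l^2)\Big].\tag{A.1}$$
The cross terms cancel those of $|x-y|^2/2\epsilon$, where $x,y$ are the points represented by $(i,\xi),(j,\xi')$. We can therefore write
$$\frac{|x-y|^2}{2\epsilon}+\log\frac{dR_{ij}}{d(\gamma\otimes\gamma)}+\log\frac{\omega_{ij}}{\alpha_i\alpha_j}=\ell_{ij}(\xi)+\ell_{ji}(\xi'),$$
choosing the constants so that $\mathbb E\ell_{ij}=\mathbb E\ell_{ji}$. Then $c_{ij}=|x-y|^2/2\epsilon$. Moreover
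$$(1-\varrho_l)^{-1}=1+(1+\varrho_l)\,b_l/\epsilon\le\kappa.$$

The $L^2$ norm of (A.1) is at most
$$4\sum_l\frac{\varrho_l}{1-\varrho_l^2}\le\frac{2(\operatorname{tr}\Sigma_i+\operatorname{tr}\Sigma_j)}{\epsilon},$$
and $\|c_{ij}\|_2\le\sqrt3\,\mathbb Ec_{ij}$. Since $\ell_{ij}$ and $\ell_{ji}$ have equal means and independent arguments, each has norm at most that of their sum. Thus $L=C\Lambda$ suffices.

The objective in (4) equals $\int c_{ij}\,d\pi+\mathrm{KL}(\pi\|\bar\rho_0\otimes\bar\rho_1)$. By data processing, it is at least the objective in (1) at the law of $(x,y)$. Equality holds when the two labels are drawn independently from their posteriors given $x$ and $y$. This identifies the values and the minimizers. ∎

### A.2 Proof of Theorem 2

Use the gates at $v=0$. The function $\ell_{ij}+\log g_{ij}$ is integrable and independent of $j$. Hence the objective in (4) equals $\mathrm{KL}(\pi\,\|\,g_{ij}g_{ji}\mathcal R)$ plus a constant. Proposition 2 gives the form of $\bar\pi$, and substitution gives $V=\sum_i\alpha_i\mathbb E\phi_i^*$.

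Fix $i\in I_0$ and $j\in I_1$. Put $f=e^{\phi_i^*-\ell_{ij}}$ and $f'=e^{\phi_j^*-\ell_{ji}}$. A coupling gives the label pair $(i,j)$ mass at most $\omega_{ij}$, so
$$\int f(\xi)f'(\xi')\,dR_{ij}\le1.$$
Let $\varrho=1-1/\kappa$. Factor (3) as a Markov chain $\xi\to\xi''\to\xi'$ of standard Gaussians, with successive cross-covariances $A_{ij}/\varrho$ and $\varrho I$. By concavity of $s\mapsto s^{1/\kappa}$, the function $\mathbb E[f(\xi)\mid\xi'']$ has $1/\kappa$-norm at least $\|f\|_{1/\kappa}$. Proposition 3 therefore gives
$$\|f\|_{1/\kappa}\,\|f'\|_{1/\kappa}\le1.$$
Both norms are positive, hence finite. Taking $v^0_{ij}=\log\|f\|_{1/\kappa}$ proves (7) in both orders.

Next, the marginal constraint says that, almost everywhere,
$$e^{-\phi_i^*(\xi)}=\sum_{j\sim i}\alpha_j\,\mathbb E_{\xi'}\,e^{\phi_j^*(\xi')-c_{ij}(\xi,\xi')}.$$
Jensen's inequality gives $\phi_i^*\le\sum_j\alpha_j\mathbb E_{\xi'}c_{ij}-V/2$. From (4) and $\|\mathcal R\|\le k$ we have $V\ge-\log k-2kL$. Consequently
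$$\|(\phi_i^*-\ell_{ij})_+\|_2\le4kL.$$

Let $v^*$ be $v^0$ clipped to $[-U,U]$, and consider an ordered pair $i\sim j$. If $v^*_{ij}\ge v^0_{ij}$, then (7) and $s_+\le\kappa e^{s/\kappa}$ give
$$\mathbb E(F^*_{ij}-B)_+\le\kappa e^{-B/\kappa}=\tau/k.$$
Otherwise $v^*_{ij}=U$. Then $(s-U)_+\le s_+^2/(4U)$ bounds the same expectation by $(4kL)^2/(4U)=\tau/k$. ∎

### A.3 Proof of Theorem 3

**Cost.** Each layer has at most $2k(kN)^M$ words. Each word has at most $kN$ children, and evaluating the gates at a child costs $O(kd^2)$. Since $T\le e^{CH}$, the total is at most $d^2e^{CMH}\le d^2K$. All computed entries lie in $J$ because $h_{ij}$ does.

**Regularity of the messages.** By (9), $m_{ij}(\xi)=\mathbb E\,q(A_{ij}\xi+S_{ij}z)$ for a measurable function $q$ with values in $J$. Differentiating the Gaussian kernel gives
$$\nabla\log m_{ij}(\xi)=(S_{ij}^{-1}A_{ij})^{\mathsf T}\,\frac{\mathbb E[z\,q(A_{ij}\xi+S_{ij}z)]}{\mathbb E[q(A_{ij}\xi+S_{ij}z)]}.$$
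The fraction is the mean of a law whose density with respect to $\gamma$ is at most $e^{3H}$. By (6), its norm is at most $\sqrt{6H}$. Also $S_{ij}^2\succeq I/\kappa$. Hence $\log m_{ij}$ is $\sqrt{6\kappa H}$-Lipschitz, however steep the gates are.

**Sampling error.** Fix a word $\mathbf w$ in layer $n<T$, a label $j\sim i_n$ and a number $y>0$. The vectors $z_{n+1,a}$ are independent of $\xi(\mathbf w)$. Apply Hoeffding's inequality conditionally on $\xi(\mathbf w)$, and use the lower bound $e^{-H}$. Except with probability $2e^{-2y^2}$,
$$\Big|\log\frac1N\sum_ah_{i_nj}\big(\xi'_a,m_j(\xi'_a)\big)-\log m_{i_nj}(\xi(\mathbf w))\Big|\le\frac{2e^{2H}y}{\sqrt N}.\tag{A.2}$$

**Merging error.** If $n<M$, then $\xi(\mathbf w'_a)=\xi'_a$. Otherwise,
$$\xi(\mathbf w'_a)=P\xi+b,\qquad\xi'_a=P\tilde\xi+b.$$
Here $P$ is a fixed product of $M$ of the matrices $A$, so $\|P\|\le e^{-M/\kappa}$. The vector $b$ depends only on the draws in layers $n-M+2,\dots,n+1$. The vector $\tilde\xi$ is obtained from $\xi$ by the deleted step, which uses a draw in layer $n-M+1$.

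Conditionally on $b$, both $\xi$ and $\tilde\xi$ have law $\gamma$. Fix $i'\sim j$ and apply Gaussian concentration twice to $x\mapsto\log m_{ji'}(Px+b)$, around the same conditional mean. Except with probability $4e^{-y^2/2}$,
$$\big|\log m_{ji'}(\xi'_a)-\log m_{ji'}(\xi(\mathbf w'_a))\big|\le2y\sqrt{6\kappa H}\,e^{-M/\kappa}.\tag{A.3}$$

**Propagation.** There are at most $e^{CMH}$ inequalities of the forms (A.2) and (A.3). With $y=C\sqrt{MH}$, all of them hold with probability at least $1-N^{-2}$.

Since $M\le CH^2$, we have $y\le CH^{3/2}$. The two right-hand sides are then at most $CH^{3/2}e^{-2H}$ and $CH^{5/2}(\tau/H)^7$. Both are at most
$$e_0=\beta\eta/4=\tau^2/(4H^3).$$

Let $E_n$ be the maximum of $\|\log\hat m(\mathbf w)-\log m_{i_n}(\xi(\mathbf w))\|_\infty$ over layer $n$. The Lipschitz property of $\log h_{ij}$ gives
$$E_n\le(1-\beta)(E_{n+1}+e_0)+e_0,\qquad E_T\le2H.$$
Thus $E_0\le2He^{-\beta T}+2e_0/\beta\le\eta$. ∎

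### A.4 Proof of Theorem 4

**Step 1: marginals of $\pi^v$.** Fix $v$. On the label pair $(i,j)$, the marginal of $\pi^v$ on the side of $i$ is $\alpha_ir_{ij}\gamma$, where
$$r_{ij}=e^{F_{ij}}(m_{ij}-e^{-H}).$$
Put $s_{ij}=e^{F_{ij}-H}\le1$ and $p_{ij}=g_{ij}m_{ij}/Z_i$. Then
$$r_{ij}+s_{ij}=p_{ij}Z_i^\beta,\qquad\sum_jp_{ij}=1,\qquad|\beta\log Z_i|\le2\eta.$$
In particular $\|\pi^v\|\le2$. On the good event of Theorem 3, $\hat p_{ij}/p_{ij}\in[e^{-2\eta},e^{2\eta}]$. Since $N^{-2}\le\eta$,
$$\mathbb E\sum_j|\hat p_{ij}-r_{ij}-s_{ij}|\le C\eta.\tag{A.4}$$

Define
$$D(v)=\int\log\frac{d\bar\pi}{d\pi^v}\,d\bar\pi-1+\|\pi^v\|=\sum_i\alpha_i\,\mathbb E(\phi_i^*-\phi_i)-1+\|\pi^v\|.$$
The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and Cauchy–Schwarz give
$$D(v)\ge0,\qquad\|\bar\pi-\pi^v\|\le3\sqrt{D(v)}.$$

**Step 2: the update points toward good prices.** We claim that
$$D(v)\le\sum_{i\sim j}\alpha_i\,\mathbb E[\hat p_{ij}]\,(v^*_{ij}-v_{ij})+C\tau,\tag{A.5}$$
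where the sum is over ordered pairs. The error term does not involve $U$ or $L$, which is what keeps $d$ out of the exponent.

Put $\Delta_{ij}=F^*_{ij}-F_{ij}$. For every $j\sim i$,
$$\phi_i^*-\phi_i=v^*_{ij}-v_{ij}+\Delta_{ij}.$$
Since $\sum_j\hat p_{ij}=1$ exactly, it suffices to prove
$$\sum_{i\sim j}\alpha_i\,\mathbb E[\hat p_{ij}\Delta_{ij}]\le1-\|\pi^v\|+C\tau.$$
Let $\bar\Delta$ be $\Delta$ clipped to $[-8H,4H]$. Omitting indices,
$$\hat p\,\Delta\ \le\ \hat p\,(\Delta-4H)_+\ +\ s\bar\Delta\ +\ 8H\,|\hat p-r-s|\ +\ r\bar\Delta .$$
We bound the four terms, using $\sum_{i\sim j}\alpha_i\le2k$.

*First term.* We always have $\hat p\le1$ and $\hat p\le2e^{2H}g\le4e^{F+3H}$. Also $(\Delta-4H)_+\le(F^*-B)_++e^{B-4H-F}$. The term is therefore at most $(F^*-B)_++4e^{-B}$. By (8), it contributes at most $C\tau$.

*Second term.* We have $s\bar\Delta\le s\Delta_+\le(F^*-B)_++se^{B-F}$, and $se^{B-F}=e^{-B}$. It also contributes at most $C\tau$.

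*Third term.* By (A.4), it contributes at most $CH\eta=C\tau$.

*Fourth term.* Its contribution equals $\int(\bar\Delta_{ij}(\xi)+\bar\Delta_{ji}(\xi'))\,d\pi^v$. If clipping raises either summand, their sum is at most $-4H$. Hence
$$e^{\bar\Delta_{ij}+\bar\Delta_{ji}}\le e^{\Delta_{ij}+\Delta_{ji}}+e^{-4H}=\frac{d\bar\pi}{d\pi^v}+e^{-4H}.$$
Using $x\le e^x-1$, the contribution is at most $1-\|\pi^v\|+2e^{-4H}$. This proves (A.5).

**Step 3: training.** Regard $v$ as a vector indexed by $I_0\times I_1$. Before clipping, a round adds $\tau G$, where $G=\mathbf 1_{(i,j)}-\mathbf 1_{(i',j')}$ and $|G|^2\le2$. The sum in (A.5) equals $\mathbb E[\langle G,v^*-v\rangle\mid v]$. Clipping does not increase the distance to $v^*$, so
$$|v^{\rm new}-v^*|^2\le|v-v^*|^2-2\tau\langle G,v^*-v\rangle+2\tau^2.$$
Sum over the rounds and use $|v^*|^2\le k^2U^2$. The average of $\mathbb E\langle G,v^*-v\rangle$ is at most $2\tau$. The returned prices therefore satisfy $\mathbb ED(v)\le C\tau$.

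Since $\tau=c\delta^3$, Markov's inequality gives $3\sqrt{D(v)}\le\delta/4$ with probability at least $1-\delta/2$. On this event $\|\pi^v-\bar\pi\|\le\delta/4$, and
$$\Big|V-\sum_i\alpha_i\mathbb E\phi_i\Big|\le D(v)+\big|1-\|\pi^v\|\big|\le\delta/2.$$
Replacing $\chi_i$ by $\hat\chi$ adds a bias of at most $2(\eta+3HN^{-2})\le\delta/4$. Each sample used for $\hat V$ has second moment at most $C(H+U)^2$. By Chebyshev's inequality, the sampling error is at most $\delta/4$ except with probability $\delta/2$.

The number of calls to Algorithm 1 is at most $L^4(k\kappa/\delta)^C$, which gives the cost. ∎

### A.5 Proofs of Theorems 5 and 1

**Feasibility.** Start an attempt from $\bar\rho_0$. The $N$ neighbors with a given label are exchangeable. The subprobability law of a successful pair is therefore
$$\pi'=g_{ij}(\xi)\,g_{ji}(\xi')\ \mathbb E\Big[\frac{e^{\hat\chi+\hat\chi'}}{\max(1,\Gamma)\max(1,\Gamma')}\ \Big|\ i,j,\xi,\xi'\Big]\,\mathcal R,$$
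where each star contains the other center as its first neighbor with that label.

This expression is symmetric in the two sides. An attempt from $\bar\rho_1$ thus has the same success law $\pi'$ and the same failure probability $f=1-\|\pi'\|$. Writing $\pi'_0,\pi'_1$ for the marginals of $\pi'$, we obtain
$$\hat\pi=\pi'+f^{-1}(\bar\rho_0-\pi'_0)\otimes(\bar\rho_1-\pi'_1),$$
with the last term omitted if $f=0$. This is a coupling of $\bar\rho_0$ and $\bar\rho_1$.

The repair loop is entered with probability $f$ and then takes $1/f$ attempts on average. So the expected number of attempts is at most $2$. Each calls Algorithm 1 at most $CkN$ times, which gives the cost.

**Accuracy.** Draw the two centers from $R_{ij}$. Each of the two stars is then distributed as an ordinary star, and every point in them has law $\gamma$. By Theorem 3, all marks are within $\eta$ of their exact values, except with probability $2k/N$.

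With exact marks, the weight of the star at $(i,\xi)$ is a sum of at most $kN$ conditionally independent terms in $[0,e^{2H}/N]$. Its conditional mean is $\sum_jr_{ij}(\xi)\le e^{2\eta}$. By Chebyshev's inequality, it exceeds $e^{2\eta}+\eta$ with probability at most $ke^{4H}/(N\eta^2)$. The same holds for the other star.

Outside these events, the ratio in the formula for $\pi'$ is at least $(1-C\eta)\,e^{\chi_i(\xi)+\chi_j(\xi')}$. Since $\pi^v\le e^{2H}\mathcal R$, $\|\mathcal R\|\le k$ and $\|\pi^v\|\le2$,
$$\|(\pi^v-\pi')_+\|\le C\eta+\frac{Ck^2e^{6H}}{N\eta^2}\le C\tau.$$
As $\hat\pi\ge\pi'$, Theorem 5 follows.

**Theorem 1.** Construct the data of Proposition 1 in $O(k^2d^3)$ operations and run Algorithm 2. Given $x_0$, draw its label from the posterior, whiten it, and run Algorithm 3. The output has the exact terminal law. On the event in Theorem 4,
$$\mathrm{TV}(\hat\pi,\bar\pi)=\|(\bar\pi-\hat\pi)_+\|\le\delta/2+C\tau\le\delta.$$
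Forgetting the labels and filling in a Brownian bridge cannot increase total variation. ∎

### A.6 Proof of Theorem 6

Put $\epsilon=\delta\sigma^2/(5\log k)$. In the singular-vector coordinates of Proposition 1,
$$|x-y|^2=q_{ij}(\xi)+q_{ji}(\xi')+\sum_lb_l(\xi_l-\xi'_l)^2,$$
where $q_{ij},q_{ji}$ are quadratics with equal means and $0<b_l\le\sigma^2$. Use the lifted problem with $\ell_{ij}=q_{ij}/2\epsilon$ and correlations
$$\varrho_l=\cos\theta_l,\qquad\theta_l=\min\big(\pi/2,\sqrt{\epsilon/b_l}\,\big).$$
Then $\varrho_l\le1-\epsilon/(3\sigma^2)=1-1/\kappa$. By (A.1), we may take $L=C\kappa(d+\Lambda_0)$.

Let $W_b^2$ be the optimal transport cost for $\sum_lb_l(\xi_l-\xi'_l)^2$. We claim that for laws $\nu,\nu'$ of finite entropy relative to $\gamma$,
$$W_b^2(\nu,\nu')\ \le\ 2\epsilon\inf_{\pi\in\Pi(\nu,\nu')}\mathrm{KL}(\pi\|R_{ij})\ \le\ W_b^2(\nu,\nu')+2\epsilon\big[\mathrm{KL}(\nu\|\gamma)+\mathrm{KL}(\nu'\|\gamma)\big].\tag{A.6}$$
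Vector operations below are coordinatewise.

**Left inequality.** Given $(\xi,\xi')\sim\pi$, put $z=(\xi'-\xi\cos\theta)/\sin\theta$ and
$$\xi(t)=\xi\cos t\theta+z\sin t\theta,\qquad z(t)=-\xi\sin t\theta+z\cos t\theta.$$
Under $R_{ij}$, the pair $(\xi(t),z(t))$ has law $\gamma\otimes\gamma$. Under $\pi$, the chain rule and (6) therefore give
$$\mathbb E\big|\mathbb E[z(t)\mid\xi(t)]\big|^2\le2\,\mathrm{KL}(\pi\|R_{ij}).$$
The law of $\xi(t)$ moves from $\nu$ to $\nu'$ and solves the continuity equation with velocity $\theta\,\mathbb E[z(t)\mid\xi(t)]$. Squared Wasserstein distance is at most the kinetic energy of any such solution (Ambrosio et al., 2008, Theorem 8.3.1). Apply this in the norm with weights $b_l$, and use $b_l\theta_l^2\le\epsilon$.

**Right inequality.** Let $(\xi,\xi')$ be optimal for $W_b^2$. With an independent $z\sim\gamma$, put
$$\zeta=\sqrt\varrho\,\frac{\xi+\xi'}2+\sqrt{1-\varrho}\,z.$$
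Let $R'$ be the law of a standard Gaussian pair with correlations $\sqrt{\varrho_l}$. The chain rule and convexity give
$$\mathrm{KL}\big(\mathrm{law}(\xi,\zeta)\,\|\,R'\big)\le\mathrm{KL}(\nu\|\gamma)+\sum_l\frac{\varrho_l\,\mathbb E(\xi_l-\xi'_l)^2}{8(1-\varrho_l)},$$
and likewise for $(\xi',\zeta)$.

Join these two laws by making $\xi,\xi'$ conditionally independent given $\zeta$. The same operation on two copies of $R'$ has endpoint law $R_{ij}$. The relative entropy between the resulting triples is the sum of the two pair entropies minus $\mathrm{KL}(\mathrm{law}(\zeta)\|\gamma)$. By data processing, it remains to check that
$$\frac{\epsilon\varrho_l}{2(1-\varrho_l)}\le b_l.$$
This is trivial if $\theta_l=\pi/2$. Otherwise it follows from $\sec\theta_l-1\ge\theta_l^2/2$. This proves (A.6).

**Conclusion.** A lifted coupling determines label masses $\lambda_{ij}$ and conditional marginals $\nu_{ij},\nu_{ji}$. With these fixed, the coupling within each label pair can be chosen freely. Thus $W_2^2(\rho_0,\rho_1)$ is the infimum, over all such data, of
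$$\sum_{i\in I_0,\,j\in I_1}\lambda_{ij}\Big[\int q_{ij}\,d\nu_{ij}+\int q_{ji}\,d\nu_{ji}+W_b^2(\nu_{ij},\nu_{ji})\Big].$$
The number $2\epsilon V$ is the same infimum, with $W_b^2$ replaced by the middle term of (A.6) plus $2\epsilon\log(\lambda_{ij}/\omega_{ij})$.

Since $\lambda_{ij}\le\omega_{ij}$ and $\sum\omega_{ij}\le k$,
$$-\log k\le\sum\lambda_{ij}\log(\lambda_{ij}/\omega_{ij})\le0.$$
Since $\lambda_{ij}\nu_{ij}\le\alpha_i\gamma$,
$$\sum\lambda_{ij}\,\mathrm{KL}(\nu_{ij}\|\gamma)\le\sum\lambda_{ij}\log(\alpha_i/\lambda_{ij})\le\log k,$$
and the same holds on the other side. Hence
$$\big|2\epsilon V-W_2^2(\rho_0,\rho_1)\big|\le4\epsilon\log k.$$
Apply Theorem 4 with accuracy $1/4$ and return $2\epsilon\hat V$. With probability at least $3/4$, the error is at most $5\epsilon\log k=\delta\sigma^2$. The running time follows from the values of $\kappa$ and $L$. ∎
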